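# Tractable Martingale Priors for Deep Hierarchies: A Dichotomy for Neutral Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchical prior over distributions can be built by running a martingale down the edges of a tree, and there are many martingales to choose from. We determine which allow efficient inference, among all homogeneous continuous-time Markov processes that are *neutral*, meaning compatible with relabeling and merging symbols. The tree and its edge lengths are given, the root has a Dirichlet process prior, and the symbols are observed directly. For the Wright–Fisher diffusion, we approximate the marginal likelihood and sample the posterior lineage counts in time polynomial in the input size, the total edge length and the inverse error. Depth, branching and the number of symbols are unrestricted. The same is possible for the degenerate process that jumps once to a point mass. For every other nonconstant neutral process, there is a $\delta>0$ such that approximating the marginal likelihood of $N$ observations within a factor $\exp(N^\delta)$ is NP-hard, even on trees of depth one with short edges.

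## 1 Introduction

A hierarchical model shares information between groups of data by attaching a parameter to each node of a tree and making each parameter a random perturbation of its parent. When the parameters are distributions, the usual perturbations are Dirichlet processes (Teh et al., 2006) and Pitman–Yor processes (Wood et al., 2009). The tree may be fixed, or drawn from a prior such as the nested Chinese restaurant process, or nCRP (Blei et al., 2010).

Steinhardt and Ghahramani (2012) showed that such constructions extend to infinitely deep trees because they are martingales. They also found that the standard choices behave badly at depth. Repeated beta or Dirichlet layers drive the parameters to point masses, and their sampler for the hierarchical beta process needed a numerical correction that forfeited its convergence guarantee. They noted that no continuous process was known to underlie that model, and closed by asking for a reformulation suited to infinite depth.

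Two of these difficulties are easy to remove. If we run a continuous-time martingale along edges of summable length, then there is an underlying process and the limit need not collapse. But infinitely many processes will do this, so the real question is which of them permit inference with a guarantee.

Exact algorithms are known for the Wright–Fisher diffusion, on population trees (Nielsen et al., 1998; Bryant et al., 2012) and for time series (Papaspiliopoulos and Ruggiero, 2014; Kon Kam King et al., 2020). They sum over vectors of lineage counts with one coordinate per symbol, so their cost is exponential in the number of symbols. In a nonparametric model this number grows with the data.

Our main contribution is a complete answer for neutral processes, when the tree is given and the symbols are observed (Theorem 2.2). The Wright–Fisher diffusion admits polynomial-time approximate inference on every tree of polynomial total length. Apart from one degenerate process, any jump component, however small, makes the problem NP-hard. The hard processes include the one that generates Pitman–Yor layers with zero concentration.

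The algorithm rests on a structural fact: after discretizing time, the Wright–Fisher likelihood on a tree is a sum over integer flows whose vertex weights are Lorentzian in the sense of Brändén and Huh (2020). To evaluate such sums we follow the line of work that runs from the permanent (Jerrum et al., 2004) to common bases of two matroids (OpenAI, 2026; Chen and Liu, 2026). The plan of annealing a chain with defects, and controlling it through a signature inequality, belongs to that work. Chen and Liu also count flows with a log-concave weight on each arc, and our counting theorem may be derivable from their results. Since our weights couple several arcs, we prove it in full.

Section 2 defines the model and states the dichotomy. Section 3 proves hardness, and Section 4 treats the Wright–Fisher hierarchy. The counting theorem is proved in Appendices A and B.

## 2 Model Description and Properties

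We first describe the processes that run along the edges, then the hierarchy and its inference problem. For a rooted tree, let $o$ be the root, $p(v)$ the parent of $v$, and $\mathrm{Subtree}(v)$ the subtree rooted at $v$. We write $(\alpha)_M=\alpha(\alpha+1)\cdots(\alpha+M-1)$, and $e_i$ for a unit vector.

### 2.1 Neutral Processes

Suppose that for each finite alphabet we have a time-homogeneous Markov process $\theta_t$ on its probability distributions, with transition law weakly continuous in $(t,\theta_0)$. We call this family **neutral** if, for every map between alphabets, the image of the process started at $\theta_0$ is the process started at the image of $\theta_0$. Thus the prior does not depend on how symbols are named or how finely they are distinguished.

An *exchangeable coalescent* is a Markov process $\Pi_t$ on partitions of $\{1,2,\dots\}$, started from singletons, in which each merger of finitely many blocks has a rate that depends only on its pattern. The following is a form of the correspondence of Bertoin and Le Gall (2003).

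**Proposition 2.1.** *For every neutral process there is an exchangeable coalescent with the following property. Given $\theta_0$, a sample of size $n$ from $\theta_t$ can be generated by restricting $\Pi_t$ to $\{1,\dots,n\}$ and giving each block an independent symbol from $\theta_0$. In particular, $\theta_t$ is a martingale.*

*Proof.* Fix $t$, start from the uniform distribution on $q$ symbols, and consider the pattern of ties in a sample from $\theta_t$. By neutrality under permutations, the symbols of its blocks are drawn uniformly without replacement. Along a subsequence of $q=1!,2!,\dots$, the pattern converges in law to an exchangeable partition $\Pi_t$. Merging symbols and letting $q\to\infty$ gives the stated property for rational $\theta_0$, and continuity gives it for all $\theta_0$.

The property determines the law of $\Pi_t$, as we see by taking $\theta_0$ uniform on many symbols. The Chapman–Kolmogorov equation therefore says that $\Pi_{s+t}$ arises by merging the blocks of $\Pi_t$ according to an independent $\Pi_s$. Continuity makes $\Pi_t$ tend to singletons as $t\to0$, so these laws define an exchangeable coalescent. The case $n=1$ is the martingale property. □

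By Schweinsberg (2000), an exchangeable coalescent is described by a number $a\ge0$ and a measure $\rho$ on nonzero sequences $\xi_1\ge\xi_2\ge\dots\ge0$ with $\sum_i\xi_i\le1$. Each pair of blocks merges at rate $a$. In addition, at rate $\rho(d\xi)$, every block independently enters box $i$ with probability $\xi_i$, and blocks in the same box merge. These events are the jumps of $\theta_t$. We exclude the constant process and scale time so that $a+\int\sum_i\xi_i^2\,d\rho=1$.

**Example 1:** If $\rho=0$, we have the coalescent of Kingman (1982), and $\theta_t$ is the **Wright–Fisher** diffusion. On two symbols, $d\theta_t=\sqrt{\theta_t(1-\theta_t)}\,dB_t$. An edge of length $\log(1+1/c)$ then has the same mean and variance as the layer $\mathrm{Beta}(c\theta,c(1-\theta))$.

**Example 2:** If $a=0$ and $\rho$ is concentrated at $(1,0,\dots)$, then $\theta_t$ stays constant for an exponential time and then becomes a point mass. This is the **star** process.

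**Example 3:** For the Bolthausen–Sznitman coalescent, $\theta_t$ is a Pitman–Yor process with discount $e^{-t}$, concentration $0$ and base $\theta_0$ (Pitman, 1999). These are the layers used by Wood et al. (2009).

### 2.2 Formal Description

Fix a neutral process and a nonatomic distribution $H$. We are given a finite tree with edge lengths $t_v>0$, and a concentration $\alpha>0$. The generative process is:

1. $\theta_o\sim\mathrm{DP}(\alpha H)$.
2. $\theta_v$ is obtained by running the process for time $t_v$ from $\theta_{p(v)}$.
3. The observations at $v$ are independent draws from $\theta_v$.

On an infinite alphabet, step 2 means $\theta_v=\sum_j\xi_j\delta_{Y_j}+(1-\sum_j\xi_j)\theta_{p(v)}$. Here the $\xi_j$ are the block frequencies of $\Pi_{t_v}$, and the $Y_j$ are independent draws from $\theta_{p(v)}$.

Suppose that the $N$ observations contain $K$ distinct symbols, and that symbol $k$ is seen $n_{vk}$ times at $v$. Their **marginal likelihood** $Z$ is the probability of the observed pattern of ties.

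By Proposition 2.1, we may trace a lineage from each observation to the root, running the coalescent along every edge. Let the **lineage count** $m_{vk}$ be the number of lineages at $v$ that come from observations of symbol $k$. The Ewens formula at the root gives

$$Z=\mathbb E\left[\mathbf 1\{\text{no two different symbols merge}\}\,\frac{\alpha^K\prod_k(m_{ok}-1)!}{(\alpha)_{M}}\right],\qquad M=\sum_km_{ok}.\tag{1}$$

Weighting by the bracket gives the posterior law of the lineage counts. They play the role of table counts in a Chinese restaurant franchise. Predictive probabilities are ratios of two values of $Z$.

This also covers infinitely deep trees. Give the edges at depth $n$ of an nCRP the length $t_n$. The mass of each atom converges along every path by Doob's theorem, and two draws from the limit differ with probability $\frac{\alpha}{1+\alpha}e^{-\sum_nt_n}$. This is positive when the lengths are summable. As in Lemma 4.1 of Steinhardt and Ghahramani (2012), a datum that is alone in $\mathrm{Subtree}(v)$ is marginally a draw from $\theta_v$. Given the paths, the model therefore reduces to a finite tree.

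### 2.3 The Dichotomy

An input consists of the tree, rational values of $t_v$ and $\alpha$, and the list of $N$ observations.

**Theorem 2.2.** *Fix a nonconstant neutral process, scaled as above.*

*(a) Suppose it is the Wright–Fisher or the star process. Then a randomized algorithm estimates $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and samples the posterior lineage counts within total variation $\varepsilon$. Its running time is polynomial in the input size, $\sum_vt_v$ and $1/\varepsilon$.*

*(b) Otherwise, there is a $\delta>0$ such that approximating $Z$ within a factor $\exp(N^\delta)$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the posterior lineage counts within total variation $1/4$. Both claims hold even for trees of depth one with $\alpha=1$, all $t_v\le1$, and at most five observations per leaf.*

Note that any proper mixture of the two tractable generators falls under (b).

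The star case is elementary. An edge with at least two symbols below it must carry no event, and contributes $e^{-t_v}$. Every other edge involves at most one symbol. The laws of the $m_{vk}$ can thus be computed separately for each $k$ by convolution up the tree, and one more convolution handles $(\alpha)_M$. All terms are nonnegative, so rounding causes only small relative errors. Tracing the recursion backward gives a sample.

## 3 Hardness of Processes with Jumps

In this section we prove Theorem 2.2(b), using two kinds of leaves attached to the root. The first pushes the root mass of each symbol toward one of two values, and the second makes a pair of symbols interact. We need a lemma for each, and begin with the interaction.

**Lemma 3.1.** *Let $p_0,p_1,p_2$ be the probabilities that $\Pi_t$ restricts to $1|2|3|4$, to $12|3|4$ and to $12|34$. Unless the process is the star, $\Delta(t)=p_0p_2-p_1^2$ is not identically zero.*

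*Proof.* Let $r_3$, $r_4$ and $r_{22}$ be the rates from singletons to $12|3$, to $12|3|4$ and to $12|34$. Let $\lambda_b$ be the total merger rate of $b$ blocks. Consistency under restriction gives $\lambda_3-\lambda_2=2r_3$ and $\lambda_4-\lambda_3=3r_4$. For $q=p_1/p_0$ and $s=p_2/p_0$, the forward equations become

$$q'=r_4+3r_4q,\qquad s'=r_{22}+2r_3q+(2r_3+3r_4)s.$$

If $\Delta\equiv0$, then $s=q^2$, and so

$$2r_4q+6r_4q^2=r_{22}+2r_3q+(2r_3+3r_4)q^2.$$

At $t=0$ this gives $r_{22}=0$. If $r_4>0$, then $q$ is nonconstant, and comparing coefficients gives both $r_4=r_3$ and $3r_4=2r_3$. This is impossible, so $r_4=0$. Now $r_{22}=0$ forces $\xi_2=0$ for $\rho$-almost every $\xi$, and then $r_4=0$ forces $a=0$ and $\xi_1=1$. □

From now on $\theta_k$ denotes the root mass of symbol $k$, and $x_k=K\theta_k$. A leaf with five copies of $k$ on an edge of length $t$ has likelihood $L_1(\theta_k)=\sum_{j=1}^5P_j\theta_k^j$. Here $P_j$ is the probability that five lineages are reduced to $j$. Take $t=\tau K^{-4}$ and define

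$$f_K(x)=\log\big(K^5L_1(x/K)\big),\qquad\Phi(x)=\sum_kf_K(x_k)\quad\text{on }\Big\{x\ge0:\sum_kx_k\le K\Big\}.$$

Let $\Phi^*=\max\Phi$, $\mathcal G=\{\Phi\ge\Phi^*-1\}$ and $S(x)=\{k:x_k>1\}$.

**Lemma 3.2.** *Suppose $\rho\ne0$, and let $0<\nu_1<\nu_2<1$. There are a rational $\tau>0$, a number $\nu\in(\nu_1,\nu_2)$ and constants $0<c<x_-<1<x_+$ such that, uniformly over $x\in\mathcal G$ as $K\to\infty$,*

$$\min_kx_k\ge c,\qquad|S(x)|=\nu K+o(K),\qquad\sum_{k\notin S(x)}|x_k-x_-|+\sum_{k\in S(x)}|x_k-x_+|=o(K).$$

*Proof.* Five lineages merge at once at rate $\lambda=\int\sum_i\xi_i^5\,d\rho>0$. Hence $P_5\to1$, $K^4P_1\to\tau\lambda$, and $K^{5-j}P_j\to0$ for $j=2,3,4$. Since $x^j\le x+x^5$, the function $f_K$ converges uniformly on $(0,\infty)$ to $f(x)=\log(x^5+\tau\lambda x)$.

With $\zeta=x^4/(x^4+\tau\lambda)$, we have $x^2f''(x)=-1+12\zeta-16\zeta^2$. So $f$ is strictly concave, then strictly convex, then strictly concave. It is also increasing and $o(x)$ at infinity. Its concave envelope therefore contains a segment of a line $\ell\ge f$, of slope $\beta>0$, that touches $f$ at exactly two points $x_-<x_+$. Both points are proportional to $\tau^{1/4}$. We can thus choose a rational $\tau$ so that $1=(1-\nu)x_-+\nu x_+$ with $\nu\in(\nu_1,\nu_2)$.

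Placing $\lfloor\nu K\rfloor$ coordinates at $x_+$ and the rest at $x_-$ shows that $\Phi^*\ge K\ell(1)-o(K)$. Writing $\omega=\ell-f$, we obtain on $\mathcal G$

$$\sum_k\omega(x_k)+\beta\Big(K-\sum_kx_k\Big)=o(K),$$

and both terms are nonnegative. The function $\omega$ vanishes only at $x_\pm$, diverges at $0$, and grows linearly at infinity. So for every $\eta>0$, the distance from $x_k$ to its assigned value $x_\pm$ is at most $\eta+C_\eta\,\omega(x_k)$. This gives the third claim. The second follows from it and $\sum_kx_k=K-o(K)$.

For the first claim, $e^{f_K}$ is a quintic with nonnegative coefficients, so

$$f_K(sx)\ge f_K(x)+5\log s\qquad(0<s\le1).\tag{2}$$

Comparing $x\in\mathcal G$ with the feasible point $(1-1/K)x+e_k$ gives $f_K(x_k)\ge f_K(1)-6$. This bounds $x_k$ away from zero. □

*Proof of Theorem 2.2(b).* There are constants $0<\nu_1<\nu_2<1/2$ for which the following problem is NP-hard (Chlebík and Chlebíková, 2006). Given a 3-regular graph $G$ on $K$ vertices, decide whether its largest independent set has size at least $\nu_2K$ (a yes-instance) or at most $\nu_1K$ (a no-instance). We use one symbol for each vertex and apply Lemma 3.2.

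**The instance.** A leaf with two copies each of $k$ and $l$, on an edge of length $K^{-3}$, has likelihood

$$\begin{aligned}L_2(\theta_k,\theta_l)&=\theta_k\theta_l\,[\,p_0\theta_k\theta_l+p_1(\theta_k+\theta_l)+p_2\,]\\&=p_0\,\theta_k(\theta_k+q)\,\theta_l(\theta_l+q)\,e^{I(x_k,x_l)},\end{aligned}$$

where $q=p_1/p_0=O(K^{-3})$, $\kappa=K^2\Delta/p_0^2$, and

$$I(x,y)=\log\left(1+\frac{\kappa}{(x+Kq)(y+Kq)}\right).$$

The function $\Delta$ is analytic and vanishes at $0$. By Lemma 3.1, $\Delta(t)\sim c_1t^r$ for some $c_1\ne0$ and integer $r\ge1$, so $\kappa\sim c_1K^{2-3r}$.

Let $E$ be the edge set of $G$. Put $E'=E$ if $c_1<0$, and let $E'$ be the complement of $E$ if $c_1>0$. Attach $B_2=K^{3r-1}$ such leaves for each pair in $E'$, and $B_1=K^3B_2$ five-observation leaves for each symbol. Then $N$ is polynomial in $K$. The constants used depend only on the fixed process.

When $\alpha=1$, the Ewens factor in (1) is the integral of $\prod_k\theta_k^{m_{ok}-1}$ over $\{\theta\ge0:\sum_k\theta_k\le1\}$. Hence

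$$Z(G)=K^{-K-5KB_1}\int e^{B_1\Phi(x)}Y(x)\,dx,\qquad Y=\prod_k\theta_k^{-1}\prod_{kl\in E'}L_2(\theta_k,\theta_l)^{B_2}.\tag{3}$$

**Concentration on $\mathcal G$.** Since $L_2\le\theta_k\theta_l$ and every symbol lies in a pair of $E'$, we have $Y\le1$. The integral outside $\mathcal G$ is thus at most $K^Ke^{B_1(\Phi^*-1)}$.

Let $x^*$ maximize $\Phi$. By (2), $\Phi\ge\Phi^*-1/2$ on the box $\prod_k[(1-\frac1{20K})x_k^*,\,x_k^*]$. This box has volume at least $(c/20K)^K$, and on it $Y\ge\exp(-O(B_2K^2\log K))$. Since $B_1=K^3B_2$, the set $\mathcal G$ carries a $1-o(1)$ fraction of (3).

**Dependence on the graph.** Because $E'$ is regular, the integrand in (3) is a symmetric function of $x$, independent of $G$, times

$$\exp\Big(-B_2\sum_{kl\in E}|I(x_k,x_l)|\Big).$$

When $c_1>0$, we have absorbed the sum of $I$ over all pairs into the symmetric factor. On $\mathcal G$ we have $B_2|I(x_k,x_l)|=|c_1|K\,(1/(x_kx_l)+o(1))$.

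Let $b=1/x_--1/x_+$, and let $e_G(S)$ count the edges inside $S$. Lemma 3.2 and 3-regularity give

$$\sum_{kl\in E}\frac1{x_kx_l}=\frac{3K}{2x_-^2}-\frac{3b\nu K}{x_-}+b^2e_G(S(x))+o(K).$$

So on $\mathcal G$ the integrand, including the prefactor in (3), equals

$$\Psi(x)\exp\big(-c_2K\,e_G(S(x))+o(K^2)\big),\tag{4}$$

uniformly in $x$ and $G$. Here $c_2=|c_1|b^2>0$, and $\Psi$ is symmetric and independent of $G$.

**The gap.** Let $A_K=\int_{\mathcal G}\Psi$. In a yes-instance, there is an independent set of every size that $S(x)$ takes on $\mathcal G$. By symmetry, the points where $S(x)$ is independent carry at least $2^{-K}$ of $A_K$. Therefore $\log Z(G)=\log A_K+o(K^2)$.

In a no-instance, $e_G(S)\ge|S|-\nu_1K$ for every $S$, so

$$\log Z(G)\le\log A_K-c_2(\nu-\nu_1)K^2+o(K^2).$$

A 3-regular bipartite graph $G_0$ on $K$ vertices is a yes-instance. Estimates of $Z(G)$ and $Z(G_0)$ within a factor $e^K$ thus decide the problem, and $N^\delta\le K$ for small enough $\delta$.

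**Sampling.** Given the lineage counts, the root masses are $\mathrm{Dirichlet}(m_{o1},\dots,m_{oK},1)$. A sampler for the counts therefore yields a sampler for $S(x)$, with negligible extra error. In a yes-instance, (4) shows that $|S(x)|-e_G(S(x))>\nu_1K$ with posterior probability $1-o(1)$. In a no-instance this never happens. A polynomial-time sampler with error $1/4$ would thus give $\mathrm{NP}=\mathrm{RP}$. □

## 4 Inference for the Wright–Fisher Hierarchy

We now turn to the positive result. We state a counting theorem for weighted flows, then write (1) in the form that it requires.

**Lorentzian weights.** Let $w\ge0$ be a function on $\mathbb N^s$ supported on vectors with coordinate sum $|z|=d$. We call $w$ *Lorentzian* if the polynomial $\sum_zw(z)X^z/z!$ is Lorentzian. By Theorem 2.25 of Brändén and Huh (2020), this is equivalent to two conditions:

1. The support of $w$ is M-convex.
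2. For each $y\in\mathbb N^s$ with $|y|=d-2$, the matrix $\big(w(y+e_g+e_h)\big)_{g,h}$ has at most one positive eigenvalue.

The only M-convex sets that we need to recognize are intersections of boxes with $\{|z|=d\}$. The same theorem shows that the Lorentzian weights are exactly the limits of Lorentzian weights that are positive on all of $\{|z|=d\}$. By their Corollary 2.32, a product of Lorentzian weights in disjoint sets of variables is Lorentzian.

Multiplying $w$ by a positive log-concave function of one coordinate also preserves the class. Indeed, each matrix above is rescaled by a diagonal congruence and then has one diagonal entry weakly decreased. By taking limits, the function may also vanish outside an interval.

Suppose now that the coordinates come in $n$ pairs $(z_{i+},z_{i-})$. Call $z$ **balanced** if $z_{i+}+z_{i-}=U$ for every $i$, where $U$ is a given positive integer.

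**Theorem 4.1.** *Let $w$ be a Lorentzian weight of degree $nU$ on $\mathbb N^{2n}$, given by an oracle whose values are rationals of at most $L$ bits. Suppose we are given a balanced $z^*$ with $w(z^*)>0$. In time polynomial in $n,U,L$ and $1/\varepsilon$, we can estimate the total weight of the balanced vectors within a factor $1\pm\varepsilon$ with probability at least $3/4$. We can also sample them in proportion to $w$, within total variation $\varepsilon$.*

To apply this we must handle branch points, where lineages from several children are pooled. Put $\gamma(m)=m!\,(m-1)!$. This sequence is log-convex, so it cannot serve as a weight on one arc. The next lemma shows that the incoming lineages compensate for it.

**Lemma 4.2.** *Fix integers $n_0,s\ge0$, not both zero. For $1\le l_1,\dots,l_s\le U$ and $m=n_0+\sum_ul_u$, give the vector $(m,U-l_1,\dots,U-l_s)$ the weight*

$$J=\frac{\gamma(m)}{\prod_u\gamma(l_u)},$$

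*and give all other vectors weight zero. This weight is Lorentzian.*

*Proof.* The support is a box intersected with a hyperplane of constant sum. Index the first coordinate by $0$, and consider the matrix $Q$ at $y=(m-2,U-l_1,\dots,U-l_s)$, where $m=n_0+\sum_ul_u\ge2$.

If some $l_u\le0$, then $Q=0$. Otherwise $Q_{00}>0$, and we may delete each index $u$ with $l_u=1$, since its row vanishes. If $m=2$, at most one $u$ remains and it has $Q_{uu}=0$, so the claim holds.

Let $m\ge3$. Since $\gamma(m)/\gamma(m-1)=m(m-1)$, the remaining indices satisfy

$$\frac{Q_{00}Q_{uu'}}{Q_{0u}Q_{0u'}}=\frac m{m-2}\left(1-\frac{2\cdot\mathbf 1\{u=u'\}}{l_u}\right).$$

The Schur complement of $Q_{00}$ is therefore congruent to a positive multiple of the form

$$\Big(\sum_u\phi_u\Big)^2-m\sum_u\frac{\phi_u^2}{l_u}.$$

This form is nonpositive by the Cauchy–Schwarz inequality, because $\sum_ul_u\le m$. Hence $Q$ has exactly one positive eigenvalue. □

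*Proof of Theorem 2.2(a) for the Wright–Fisher process.* We discard subtrees without data and proceed in three steps.

**Discretizing time.** Along an edge, the vector $m$ of lineage counts evolves with generator $A-D$, the process being killed when different symbols merge. Here $A(m,m-e_k)=\binom{m_k}2$, and $D$ is diagonal with $D(m)=\binom{|m|}2$. For a transition from $m$ to $l=m-r$ that keeps at least one lineage of each symbol present,

$$e^{tA}(m,l)=\prod_{k:\,m_k\ge1}\frac{(t/2)^{r_k}}{r_k!}\,\frac{\gamma(m_k)}{\gamma(l_k)}.$$

Expanding over the merger times gives

$$e^{-tD(m)}e^{tA}(m,l)\le e^{t(A-D)}(m,l)\le e^{-tD(l)}e^{tA}(m,l).$$

Subdivide the edges so that every length is at most $h\le1/2$, and replace the middle term by $(1-t)^{D(l)}e^{tA}(m,l)$. This changes its logarithm by at most $tN|r|+t^2N^2$. There are at most $N$ mergers in the whole tree. The log weight of every configuration therefore changes by at most $hN^2(1+\sum_vt_v)$, which is below $\varepsilon/10$ for an inverse polynomial $h$.

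**Regrouping.** Let $N_v$ be the number of observations in $\mathrm{Subtree}(v)$. For each symbol $k$ that occurs there, let $r_{vk}$ count its mergers on the edge above $v$, with $r_{ok}=0$. With $u$ ranging over the children of $v$, set

$$m_{vk}=n_{vk}+\sum_ul_{uk},\qquad m_{vk}=l_{vk}+r_{vk},\qquad b_v=\sum_kr_{vk}+\sum_ub_u.\tag{5}$$

Terms for symbols absent from a subtree are omitted. Then $N_v-b_v$ lineages leave the edge above $v$, and $M=N-b_o$.

Move each factor $1/\gamma(l_{uk})$ to the parent of $u$, and let $J_{vk}=\gamma(m_{vk})/\prod_u\gamma(l_{uk})$. The weight of a configuration in the discretized version of (1) becomes

$$\prod_{v,k}J_{vk}\;\cdot\prod_{v\ne o}\left[(1-t_v)^{\binom{N_v-b_v}2}\prod_k\frac{(t_v/2)^{r_{vk}}}{r_{vk}!}\right]\cdot\frac1{(\alpha)_{N-b_o}}\prod_k\frac\alpha{m_{ok}!}.\tag{6}$$

Apart from the $J_{vk}$, every factor is a log-concave function of one variable.

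**Building the network.** The equations (5) are conservation laws for a flow with the following vertices.

- A *join* $(v,k)$ has supply $n_{vk}$, receives the $l_{uk}$, and emits $m_{vk}$.
- A *split* $(v,k)$, for $v\ne o$, receives $m_{vk}$ and emits $l_{vk}$ and $r_{vk}$.
- A *tally* $v$ receives the $r_{vk}$ and the $b_u$, and emits $b_v$.
- A *sink* with demand $N$ receives $b_o$ and the $m_{ok}$.

Take $U=N$. Give each arc $i$ a coordinate $z_{i+}$ at its tail, representing its flow, and a coordinate $z_{i-}$ at its head, representing $U$ minus its flow. Conservation at a vertex says that its coordinates have a fixed sum, and these sums add up to $nU$. Flows are then exactly the balanced vectors that satisfy conservation.

Give each join the weight of Lemma 4.2. Give every other vertex weight $1$ on vectors with the correct sum, which is Lorentzian. Multiply these together and attach the remaining factors of (6) to the tails of their arcs, setting them to zero outside $\{0,\dots,U\}$.

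The result is a Lorentzian weight that equals (6) on balanced vectors. Its values are efficiently computable rationals of polynomial length. The configuration with no mergers supplies $z^*$, so Theorem 4.1 applies. □

The same proof handles a known root distribution with rational masses $\theta_k>0$ on the observed symbols. The last factor of (6) is then $\prod_k\theta_k^{m_{ok}}/\gamma(m_{ok})$, which is again log-concave in each variable. This gives an approximation scheme for the multi-allele likelihood of a population tree under pure drift.

## 5 Conclusion

The martingale property makes a deep hierarchy well-defined, but it leaves a great deal of freedom. Among neutral continuous-time processes, asking for guaranteed inference removes almost all of it. Unless $\mathrm{NP}=\mathrm{RP}$, the only nonconstant choices left are the Wright–Fisher diffusion and the star process.

The result conditions on the tree, so it does not address learning the hierarchy. It does not classify discrete layers such as the Dirichlet process. The hardness is a worst-case statement and uses short edges. Finally, our running time is a polynomial of high degree, and finding a practical sampler with the same guarantee remains open.

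## A Transport for Lorentzian Weights

Throughout this appendix, $w$ is Lorentzian of degree $d$ and positive on all nonnegative integer vectors of sum $d$. It is zero on vectors with a negative coordinate. For $|z|=d+1$, define

$$W(z)=\sum_\ell\psi(z_\ell)\,w(z-e_\ell)\ge0,\qquad\psi(s)=(d+1)^2-s^2.$$

**Lemma A.1.** *Let $y\ge0$ have $|y|=d-1$, and suppose $\sum_h\phi_hw(y+e_h)=0$. Then*

$$\sum_{g,h}\phi_g\phi_h\,w(y+e_g+e_h-e_\ell)\le0\quad\text{for every }\ell,\tag{7}$$

$$\sum_{g,h}\phi_g\phi_h\,W(y+e_g+e_h)\le-2\sum_h\phi_h^2\,w(y+e_h).\tag{8}$$

*Proof.* If $y_\ell\ge1$, the matrix $Q$ in (7) has at most one positive eigenvalue, $Q_{\ell\ell}>0$, and $e_\ell^\top Q\phi=0$. Hence $\phi^\top Q\phi\le0$. If $y_\ell=0$, only terms with $g=\ell$ or $h=\ell$ survive, and they sum to $-\phi_\ell^2w(y+e_\ell)$.

For (8), put $s=\mathbf 1\{g=\ell\}$ and $s'=\mathbf 1\{h=\ell\}$, so that

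$$\psi(y_\ell+s+s')=\psi(y_\ell)-(2y_\ell+1)(s+s')-2ss'.$$

The first term contributes at most zero by (7). The second contributes zero by the hypothesis on $\phi$. The third gives the right side of (8). □

Now partition the coordinates into groups of size one or two, and let $\sigma(z)$ be the vector of group sums. For a function $V$, write $\bar V(a)=\sum_{z\ge0,\,\sigma(z)=a}V(z)$. For a function $F$, let $\langle F\rangle_a$ be its $w$-weighted mean on $\sigma^{-1}(a)$, and let

$$\mathcal E_y(F)=\min_c\sum_hw(y+e_h)\,\big(F(y+e_h)-c\big)^2.$$

Part (a) of the next lemma is known (Brändén et al., 2023). We obtain both parts from a discrete Bochner identity, in the spirit of Boudou et al. (2006).

**Lemma A.2.** *(a) For $a\ge0$ with $|a|=d-2$, the matrix $\big(\bar w(a+e_i+e_j)\big)_{i,j}$ has at most one positive eigenvalue.*

*(b) For $a\ge0$ with $|a|=d-1$, groups $i\ne j$, and any $F$,*

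$$\big(\langle F\rangle_{a+e_i}-\langle F\rangle_{a+e_j}\big)^2\le\frac{\bar W(a+e_i+e_j)}{\bar w(a+e_i)\,\bar w(a+e_j)}\sum_{\sigma(y)=a}\mathcal E_y(F).$$

*Proof.* Let $|a|=d-1$, and let $f$ satisfy $\sum_if_i\bar w(a+e_i)=0$. Each $z$ with $\sigma(z)=a+e_i$ has one or two representations $z=y+e_h$ with $y\in\sigma^{-1}(a)$. Those with two representations are the edges of a connected grid on $\sigma^{-1}(a)$.

Given a function $u$ on this grid, define $\phi_h^y=f_i$ if the representation is unique. If $y+e_h=y'+e_{h'}$ with $y'\ne y$, define

$$\phi_h^y=f_i/2+u(y')-u(y).$$

In both cases, the values of $\phi$ over the representations of $z$ sum to $f_i$. We choose $u$ so that

$$\sum_h\phi_h^y\,w(y+e_h)=0\quad\text{for every }y.\tag{9}$$

This is a Poisson equation on a connected graph with positive conductances. It is solvable because its source terms sum to $\sum_if_i\bar w(a+e_i)=0$.

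For $\sigma(z)=a+e_i+e_j$, let $c_{ij}(z)$ be the sum of $\phi_g^y\phi_h^y$ over all representations $z=y+e_g+e_h$. Here $(g,h)$ is an ordered pair with $g$ in group $i$ and $h$ in group $j$. We claim that $c_{ij}(z)\ge f_if_j$.

If $z$ has only one positive coordinate in group $i$, then every $\phi^y_g$ that occurs equals $f_i$, and $c_{ij}(z)=f_if_j$. The same holds for group $j$. Two cases remain.

*Case 1: $i\ne j$, with positive coordinates $g,g'$ and $h,h'$.* Let $A,A'$ be the values of $\phi_g$ at $z-e_g-e_h$ and $z-e_g-e_{h'}$. Let $B,B'$ be the values of $\phi_h$ at $z-e_g-e_h$ and $z-e_{g'}-e_h$. Then $A'-A=B'-B$, since both are the same mixed second difference of $u$. Thus

$$\begin{aligned}c_{ij}(z)&=AB+(f_i-A)B'+A'(f_j-B)+(f_i-A')(f_j-B')\\&=f_if_j+(A'-A)^2.\end{aligned}$$

*Case 2: $i=j$, with positive coordinates $g,g'$.* Let $A=\phi_g^{z-2e_g}$ and $B=\phi_{g'}^{z-2e_{g'}}$, read as zero if the superscript has a negative coordinate. Then

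$$c_{ii}(z)=A^2+B^2+2(f_i-A)(f_i-B)=f_i^2+(A+B-f_i)^2.$$

This proves the claim. It follows that for every $V\ge0$,

$$\sum_{i,j}f_if_j\,\bar V(a+e_i+e_j)\le\sum_y\sum_{g,h}\phi_g^y\phi_h^y\,V(y+e_g+e_h).\tag{10}$$

For (a), take $V(z)=w(z-e_\ell)$ with $\ell$ in group $k$. By (7), (9) and (10), the matrix $\big(\bar w(a-e_k+e_i+e_j)\big)$ is negative semidefinite on a hyperplane. Every nonnegative vector of sum $d-2$ has the form $a-e_k$.

For (b), take $f_i=1/\bar w(a+e_i)$ and $f_j=-1/\bar w(a+e_j)$, with all other entries zero. By (8) and (10) with $V=W$,

$$\sum_{y,h}(\phi_h^y)^2\,w(y+e_h)\le|f_if_j|\,\bar W(a+e_i+e_j).$$

Also,

$$\langle F\rangle_{a+e_i}-\langle F\rangle_{a+e_j}=\sum_{y,h}\phi_h^y\,w(y+e_h)\,F(y+e_h).$$

By (9), we may subtract from $F$ a separate constant for each $y$. The Cauchy–Schwarz inequality completes the proof. □

## B Sampling and Counting Balanced Vectors

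In this appendix we prove Theorem 4.1. Let $d=nU$, and define the excess of pair $i$ by $\delta(z)_i=z_{i+}+z_{i-}-U$. Let $\Omega_0$ be the set of balanced vectors, and write $Z>0$ for its weight.

For $i\ne j$, let $\Omega_{ij}=\{z\ge0:\delta(z)=e_j-e_i\}$, and let $R_{ij}$ be its weight divided by $Z$. Put $R_{ii}=1$. Let $\Omega$ be the union of $\Omega_0$ and all the $\Omega_{ij}$.

The inequalities in the next two lemmas pass to limits in $w$, so in proving them we may assume that $w$ is positive.

**Lemma B.1.** *For all $i,j,k$, we have $R_{ij}R_{jk}\le2R_{ik}$.*

*Proof.* We may assume $i\ne j$. Group the coordinates into their pairs, and let $Q$ be the matrix of Lemma A.2(a) at $U\mathbf 1-e_i-e_j$. Since $Q$ has one positive eigenvalue, $(e_j^\top Qv)^2\ge Q_{jj}\,v^\top Qv$ for every $v$. Taking $v=Q_{jk}e_i+Q_{ij}e_k$ and dropping nonnegative terms gives $Q_{jj}Q_{ik}\le2Q_{ij}Q_{jk}$. These four entries are, in order, $ZR_{ij}$, $ZR_{jk}$, $Z$ and $ZR_{ik}$. □

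Call $y\ge0$ a *base* if $\delta(y)=-e_i$ for some $i$, and let $\mathcal E(F)$ be the sum of $\mathcal E_y(F)$ over all bases. Let $F^\flat$ equal $F$ on $\Omega_0$, and equal the weighted mean of $F$ on each $\Omega_{ij}$. Write $\langle F\rangle_0$ for the weighted mean on $\Omega_0$.

**Lemma B.2.** *Suppose all $R_{ij}\le5$, and put $D=10n^2(d+1)^2$. For $F:\Omega\to[0,C]$ and $T>0$,*

$$\sum_{z\in\Omega}w(z)\big(F^\flat(z)-\langle F\rangle_0\big)^2\le(U^2T+D)\,\mathcal E(F)+\frac{U^2DZC^2}T.$$

*Proof.* From the definition of $W$,

$$\sum_j\sum_{\delta(z)=e_j}W(z)\le2(d+1)^2Z\sum_{i,j}R_{ij}\le DZ.\tag{11}$$

Apply Lemma A.2(b) with the pairs as groups and $a=U\mathbf 1-e_i$. Multiply by $ZR_{ij}$ and sum over $i\ne j$. By (11), the sets $\Omega_{ij}$ contribute at most $D\,\mathcal E(F)$.

For $\Omega_0$, we decompose the variance by revealing $z_{1+},\dots,z_{n+}$ in order. Fix $i$ and the earlier values. Let $w_s$ be the weight of the balanced vectors with these earlier values and with $z_{i+}=s$, and let $F_s$ be the mean of $F$ over them.

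Use singleton groups for the coordinates of pairs $1,\dots,i$, and keep the later pairs as groups. By Lemma A.2(a), the sequence $w_s$ is log-concave, hence unimodal. Comparing each $F_s$ with the value at the mode, and applying Cauchy–Schwarz along the intervening steps, gives

$$\min_c\sum_sw_s(F_s-c)^2\le U^2\sum_{s<U}\min(w_s,w_{s+1})\,(F_{s+1}-F_s)^2.$$

Now apply Lemma A.2(b), where $a$ has the earlier values, the entries $(s,U-s-1)$ on pair $i$, and the sum $U$ on each later pair. Write $W_a=\bar W(a+e_{i+}+e_{i-})$.

- If $W_a\le T\max(w_s,w_{s+1})$, the term indexed by $s$ is at most $T\sum_{\sigma(y)=a}\mathcal E_y(F)$.
- Otherwise it is at most $C^2W_a/T$.

As $i$, $s$ and the earlier values vary, the sets $\sigma^{-1}(a)$ are disjoint sets of bases. The sets $\sigma^{-1}(a+e_{i+}+e_{i-})$ are disjoint parts of the sum in (11). So $\Omega_0$ contributes at most $U^2\big(T\mathcal E(F)+DZC^2/T\big)$. □

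*Proof of Theorem 4.1.* We describe a Markov chain, then an annealing schedule that keeps the hypothesis of Lemma B.2 true.

**The chain.** The states are the vectors of positive weight in $\Omega$. From $z$, choose a coordinate $\ell$ uniformly. If $y=z-e_\ell$ is a base, move to $y+e_h$ with probability proportional to $w(y+e_h)$. Otherwise stay at $z$.

The matrix $w(z)P(z,z')$ is a sum of positive semidefinite rank-one matrices and a nonnegative diagonal. So $P$ is reversible for $\mu\propto w$, with spectrum in $[0,1]$, and

$$\mathcal E(F)=2n\sum_zw(z)F(z)\,(I-P)F(z).$$

Suppose all $R_{ij}\le5$, so that $Z\le w(\Omega)\le5n^2Z$. Start from a measure whose density $F_0$ with respect to $\mu$ lies in $[0,C]$. After $t$ steps the density is $F_t=P^tF_0$, which also lies in $[0,C]$. Since $\lambda^{2t}(1-\lambda)\le1/t$ on $[0,1]$, we have $\mathcal E(F_t)\le10n^3ZC^2/t$. Lemma B.2 with $T=\sqrt t$ then gives

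$$\mathrm{Var}_\mu(F_t^\flat)\le\mathrm{poly}(n,U)\,C^2/\sqrt t.$$

For any $\eta>0$, a run of length $\mathrm{poly}(n,U,C,1/\eta)$ therefore brings $F_t^\flat$ within $\eta$ of its mean in $L^1(\mu)$. This has two uses.

First, independent runs estimate $\mu(\Omega_0)$ and each $\mu(\Omega_{ij})$, and hence each $R_{ij}$, to any inverse polynomial additive accuracy.

Second, one starting point yields one balanced sample. We make successive runs of the same chain and stop after the first that ends in $\Omega_0$. The measure of the trajectories that have not yet stopped always has density at most $C$. So the measure accepted after each run is within $\eta$ of the remaining mass times $\mu|_{\Omega_0}$. After at most $k$ runs, the output is within $2k\eta+(1-\frac1{5n^2})^k$ of $\mu(\cdot\mid\Omega_0)$.

**Annealing.** Let $q=1-\frac1{20d}$ and

$$w^{(s)}(z)=w(z)\,q^{s\|z-z^*\|_1}.$$

Each $w^{(s)}$ is Lorentzian, and $0.9\,w^{(s-1)}\le w^{(s)}\le w^{(s-1)}$. Let $Z_s$ be its balanced weight and $\pi_s$ its normalized law on $\Omega_0$. For some $S$ polynomial in $n,U,L$ and $\log(1/\eta)$, all vectors other than $z^*$ together have $w^{(S)}$-weight at most $\eta\,w(z^*)$.

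For positive numbers $p_1,\dots,p_n$, we may multiply a weight by $\prod_ip_i^{\delta(z)_i}$. This preserves the Lorentzian property and the balanced weights, and changes $R_{ij}$ to $R_{ij}p_j/p_i$. Call $p$ *good for stage $s$* if all the rescaled ratios of $w^{(s)}$ are at most $4$. The choice $p=\mathbf 1$ is good for stage $S$.

If $p$ is good for stage $s$, then the rescaled ratios of $w^{(s-1)}$ are at most $5$. Moreover, $\pi_s$ has density at most $6n^2$ with respect to the stationary law of the corresponding chain. We can therefore turn one sample of $\pi_s$ into one approximate sample of $\pi_{s-1}$. From polynomially many samples we can also find, with high probability, estimates of the rescaled ratios satisfying

$$R_{ij}\le\hat R_{ij}\le R_{ij}+\tfrac15.$$

**Updating the scaling.** We claim that the product of the $\hat R_{ij}$ around any cycle of length $k$ is at most $4^k$. Since $\hat R_{ij}\le2\max(R_{ij},\frac15)$, it suffices to bound the product of these maxima by $2^k$.

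If no step has $R_{ij}<\frac15$, this follows from Lemma B.1 and $R_{ii}=1$. Otherwise, cut the cycle at such steps. By Lemma B.1, each remaining run of $r\ge1$ steps has product at most $5\cdot2^{r-1}$, and it is followed by a factor $\frac15$. This proves the claim.

Let $p_i'$ be the largest product of the numbers $\hat R/4$ along a path starting at $i$, including the empty path. By the claim it is finite, and the Bellman–Ford algorithm computes it. It satisfies $\hat R_{ij}p_j'/p_i'\le4$, so the coordinatewise product $pp'$ is good for stage $s-1$. Its bit length grows by a polynomial amount at each stage.

**Completing the algorithm.** We find good scalings for $s=S,S-1,\dots,1$ in turn. Every sample is generated afresh from $z^*$, using the scalings already found. Its cost and its total variation error therefore add over at most $S$ stages. Taking $\eta$ inverse polynomially small, Hoeffding's inequality and a union bound make all the scalings good except with probability $\varepsilon/100$. Rational transition probabilities can be simulated from fair bits with negligible further error.

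Samples from $\pi_0$ give the sampling claim. For counting, $Z_S$ is within a factor $1+\eta$ of $w(z^*)$, and

$$\frac{Z_{s-1}}{Z_s}=\mathbb E_{\pi_s}\big[q^{-\|z-z^*\|_1}\big]$$

is the mean of a variable in $[1,10/9]$. We estimate each ratio to accuracy $\varepsilon/(10S)$, with failure probability at most $1/(10S)$, and multiply. This gives $Z_0=Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. □
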